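# Computational limits of adaptive dimension reduction for regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Gaussian regression on $[0,1]^p$, with $p$ fixed, where the regression function is $r=g\circ h$ for an unknown $\beta$-Hölder link $g$ and an unknown $\gamma$-Hölder reduction $h$, with $1\le\beta<\gamma$. The *reduced dimension* $d$ is the smallest possible number of components of $h$. With unlimited computation, a reduction can be estimated at a polynomial rate in the sample size $n$. Also, $d$ can be identified when the gap between $r$ and the model of dimension $d-1$ exceeds some negative power of $n$.

We prove that neither can be done in polynomial time unless $\mathrm{NP}\subset\mathrm{BPP}$. For $p\ge3$ and the uniform design, $d\le2$ cannot be distinguished from $d=3$ at such gaps. For one fixed irregular design, $d=1$ cannot even be distinguished from $d=p$. Under the randomized exponential time hypothesis, the best gap and rate available in polynomial time for these designs lie between two powers of $1/\ln n$.

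Prediction behaves differently. If $\gamma$ exceeds an explicit threshold depending on $\beta$ and $p$, one polynomial-time estimate of $r$ has squared risk $O((\ln n/n)^{2\beta/(2\beta+d)})$ for every design, with no gap condition.

**Index Terms** – Regression estimation, sufficient dimension reduction, order determination, minimax rates of convergence, computational lower bounds.

**AMS 2020 Classification** – 62G08, 62H12, 68Q17.

## 1 Introduction

In regression, one observes $n$ independent copies of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ and wishes to learn the function
$$r(x):=\mathbb E(Y|X=x).$$
If $r$ is only known to be $\beta$-Hölder, the optimal squared risk is of order $n^{-2\beta/(2\beta+p)}$ (Stone, 1982), which deteriorates quickly with $p$. Sufficient dimension reduction responds by looking for a map $h$ with few components such that
$$r=g\circ h. \tag{1.1}$$
The map is linear in Li (1991) and Cook and Li (2002), and nonlinear in Lee *et al.* (2013).

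This approach has three aims: to determine the number $d$ of components that are needed, to find a reduction $h$, and to predict as well as if $X$ were $d$-dimensional. Paris (2014) studies (1.1) when $g$ is $\beta$-Hölder and $h$ ranges over a nonparametric class. He estimates $d$ by comparing least-squares fits of different dimensions, and retains the fit of the selected dimension. Under entropy conditions and for $\beta>p/2$, the risk is of order $n^{-2\beta/(2\beta+d)}$ up to logarithms, whatever the distribution of $X$. The result requires the gap $\Delta$ between $r$ and the model of dimension $d-1$ to stay bounded away from zero. Baraud and Birgé (2014) obtain adaptive risk bounds for composite functions by model selection, without such a gap.

Both procedures search a nonconvex set of functions, and the search takes exponential time even when $p$ is fixed. In this article we ask which of the three aims can be met in polynomial time, when $h$ ranges over a Hölder ball of smoothness $\gamma>\beta$.

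Our main results, Theorems 4.2 and 4.3, concern the first two aims. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time procedure determines $d$ at a gap $n^{-\varepsilon}$, or finds a reduction with excess risk $n^{-\varepsilon}$, for any $\varepsilon>0$. This is already so for the uniform design on $[0,1]^3$. For a suitable irregular design, one cannot find a reduction with $p-1$ components even when a single component suffices. Under the randomized exponential time hypothesis, $n^{-\varepsilon}$ can be replaced by a power of $1/\ln n$, and another such power is attainable. Computation thus turns a polynomial rate into a logarithmic one.

Theorem 3.1 shows that the third aim can be met without the first two. For $\gamma$ large enough, the $d$-dimensional rate is attained up to a logarithm in polynomial time, for every design and with no condition on $\Delta$ or on the rank of the derivative of $h$. In that range, the statistical benefit of a reduction is efficiently available although the reduction itself is not.

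Constructive procedures are known in related models. Juditsky *et al.* (2009) treat scalar $h$ and smoothness at most two, under the sup-norm loss. Wu and Maggioni (2026) give an efficient method when $h$ is the projection onto a manifold, and Saidi and Kuchibhotla (2026) a tractable local method for scalar $h$. We know of no earlier computational lower bound for the reduced dimension or the reduction when $p$ is fixed.

That the form required of an estimate can make learning hard goes back to Pitt and Valiant (1988). Zhang *et al.* (2014) show this for sparse linear regression, and Hardt *et al.* (2014) for matrix completion. In those works the hard instance is stored in a growing number of coordinates. Here it must be stored in the fine structure of a function of two or three variables.

For the uniform design, we show that a reduction has to fold a moving tree onto a line, and that such foldings encode satisfiability. This argument is related to the inference of graphs from walks (Aslam and Rivest, 1990) and to the hardness of embedding complexes (Matoušek *et al.*, 2011). For the irregular design, unobserved regions encode graph coloring, much as missing entries do in Peeters (1996) and Hardt *et al.* (2014). To exclude all maps into $\mathbb R^{p-1}$ we prove a quantitative rank lemma, in the spirit of Yomdin (1983).

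The upper bound compares distant patches of the design, as in non-local means (Buades *et al.*, 2005), but never decides which comparisons are correct. It uses matrix multiplicative weights (Tsuda *et al.*, 2005), the reuse of data through short transcripts (Hardt and Rothblum, 2010; Dwork *et al.*, 2015), and barycentric spanners (Awerbuch and Kleinberg, 2008).

Section 2 defines the model. Section 3 deals with the regression function, and Section 4 with the reduction and its dimension. The proofs are in Section 5. Appendix A analyzes exhaustive search and Appendix B proves the rank lemma.

## 2 Definition of the model

We fix an integer $p\ge2$ and rational numbers $1\le\beta<\gamma$ and $L\ge2$. Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. For a function $f$ on a cube, set
$$\|f\|_\alpha:=\max_{|s|\le\lfloor\alpha\rfloor}\|\partial^sf\|_\infty+[f]_\alpha,\qquad [f]_\alpha:=\max_{|s|=\lfloor\alpha\rfloor}\sup_{x\ne x'}\frac{|\partial^sf(x)-\partial^sf(x')|}{|x-x'|^{\alpha-\lfloor\alpha\rfloor}}.$$
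For vector-valued functions we take the maximum over the components. For $1\le\ell\le p$, define
$$\mathscr G_\ell(L):=\big\{g:[-L,L]^\ell\to\mathbb R:\ \|g\|_\beta\le L\big\},\qquad \mathscr H_\ell(L):=\big\{h:[0,1]^p\to\mathbb R^\ell:\ \|h\|_\gamma\le L\big\},$$
and $\mathscr F_\ell(L):=\mathscr G_\ell(L)\circ\mathscr H_\ell(L)$. The classes $\mathscr F_\ell(L)$ increase with $\ell$ and $L$, and we omit the radius when it equals $L$. The condition $\gamma>\beta$ is needed for the problem to be meaningful. Otherwise $r$ is itself a one-dimensional reduction, after enlarging the radius.

**Class $\mathscr D$ of distributions.** For a probability measure $\mu$ on $[0,1]^p$, called the design, $\mathscr D(\mu)$ is the class of distributions of $(X,Y)$ such that
$$X\sim\mu,\qquad Y=r(X)+\xi,\qquad r\in\mathscr F_p,$$
where $\xi$ is standard normal and independent of $X$. We write $\mathscr D$ for the union of these classes over all $\mu$.

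Following Paris (2014), the *reduced dimension* $d=d_P$ is the least $\ell$ such that $r$ agrees $\mu$-almost everywhere with a member of $\mathscr F_\ell$. For $L'\ge L$ we put
$$\Delta_\ell(L'):=\inf_{f\in\mathscr F_\ell(L')}\|f-r\|_\mu^2,$$
where $\|\cdot\|_\mu$ is the norm of $\mathbb L^2(\mu)$. The *gap* is $\Delta:=\Delta_{d-1}(L)$, with $\Delta=+\infty$ if $d=1$. The quality of a reduction $h\in\mathscr H_\ell(L')$ is measured by
$$\mathcal L(h):=\inf_{g\in\mathscr G_\ell(L')}\|g\circ h-r\|_\mu^2. \tag{2.1}$$

An estimate is *polynomial-time* if a randomized Turing machine, reading digits of the observations, computes it in time $n^{O(1)}$. The exponent may depend on the fixed parameters. For a function-valued estimate, this means evaluation at any given point to within $1/n$.

## 3 Estimation of the regression function

Let
$$q:=\binom{p+\lfloor\beta\rfloor}{p},\qquad \gamma_0:=5p(q+1)(2\beta+p).$$

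**Theorem 3.1.** *Suppose that $\gamma\ge\gamma_0$. There exist a polynomial-time estimate $\hat r$ and a constant $C$, both depending only on $p,\beta,\gamma$ and $L$, such that for all $P\in\mathscr D$ and $n\ge2$,*
$$\mathbb E\|\hat r-r\|_\mu^2\le C\left(\frac{\ln n}{n}\right)^{2\beta/(2\beta+d)}.$$

The design is unknown and may be singular. Neither a gap nor the condition $\beta>p/2$ is required. Since $\mathscr F_d$ contains a Hölder ball of functions of the first $d$ coordinates, the rate is minimax up to the logarithm (Stone, 1982). We have not tried to optimize $\gamma_0$ or the degree of the running time.

The estimate $\hat r$ is not constructed as a member of any $\mathscr F_\ell$, and it supplies no reduction. The next section shows that this is unavoidable.

## 4 Estimation of the reduction and of its dimension

We first record what exhaustive search achieves. The procedure is a discretized form of that of Paris (2014).

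**Proposition 4.1.** *There are constants $c,C>0$ such that, for $n$ large and $n^{-c}\le\eta\le c$, one can compute in time $n^C\exp(\eta^{-C})$ estimates $\hat d$ and $\hat h_\ell\in\mathscr H_\ell$, $1\le\ell\le p$, with the following property. For every $P\in\mathscr D$, with probability at least $1-1/n$,*

*(i) $\hat d\le d$, with equality if $\Delta\ge\eta$;*

*(ii) $\mathcal L(\hat h_\ell)\le\eta$ for all $\ell\ge d$, where $L'=L$.*

Unlimited computation therefore allows $\eta=n^{-c}$, and polynomial time allows $\eta=(\ln n)^{-1/C}$.

Our lower bounds rest on one of two standard hypotheses about worst-case complexity. The second is the randomized form of the exponential time hypothesis of Impagliazzo and Paturi (2001).

**Assumption (H1).** *No bounded-error randomized algorithm solves 3-SAT in polynomial time; that is, $\mathrm{NP}\not\subset\mathrm{BPP}$.*

**Assumption (H2).** *No bounded-error randomized algorithm solves 3-SAT with $s$ variables in time $2^{o(s)}$.*

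We consider two cases, each specified by a design $\mu$ and integers $k\le k'$.

| Case | Ambient dimension | Design $\mu$ | $k$ | $k'$ |
|---|---|---|---|---|
| (U) | $p\ge3$ | uniform on $[0,1]^p$ | $2$ | $2$ |
| (I) | $p\ge2$ | $\mu_0$ | $1$ | $p-1$ |

The design $\mu_0$ is constructed in Section 5.4. It depends only on $p,\beta,\gamma$ and has a density with values in $(0,2]$. In both cases the design is known to the statistician.

**Theorem 4.2.** *Consider case (U) or (I), and fix $L'\ge L$. There is a constant $A>0$, depending only on $p,\beta,\gamma$, for which the following holds. Suppose that either*

*(1) Assumption (H1) holds and $\delta_n=n^{-\varepsilon}$ for some $\varepsilon>0$, or*

*(2) Assumption (H2) holds and $\delta_n=(\ln n)^{-A}$.*

*Let*
$$\mathscr D^-:=\{P\in\mathscr D(\mu):d\le k\},\qquad \mathscr D_n^+:=\{P\in\mathscr D(\mu):d=k'+1,\ \Delta_{k'}(L')\ge\delta_n\}.$$
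*Then every polynomial-time estimate $\hat d$ satisfies*
$$\limsup_{n\to+\infty}\ \max\Big\{\sup_{P\in\mathscr D^-}\mathbb P(\hat d>k'),\ \sup_{P\in\mathscr D_n^+}\mathbb P(\hat d\le k')\Big\}\ge\frac12 .$$

Every distribution in $\mathscr D_n^+$ has $\Delta\ge\delta_n$. Under (H2), the fixed gap assumed by Paris (2014) can therefore be relaxed only by a power of $\ln n$ if $\hat d$ is to be efficient. In case (I), the two hypotheses that cannot be separated are that one component suffices and that no reduction exists at all.

Knowing the dimension does not remove the difficulty.

**Theorem 4.3.** *Under the conditions of Theorem 4.2, every polynomial-time estimate $\hat h$ with values in $\mathscr H_{k'}(L')$ satisfies*
$$\limsup_{n\to+\infty}\ \delta_n^{-1}\sup_{P\in\mathscr D^-}\mathbb E\,\mathcal L(\hat h)=+\infty .$$

The estimate is credited with the best link in (2.1) and need not compute it. Since $L'$ is arbitrary, the obstruction does not come from the exact radii of the Hölder balls. Both theorems hold for every $\gamma>\beta$, and in particular throughout the range of Theorem 3.1.

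Two questions remain open. The exponent $A$ need not match the exponent $1/C$ given by Proposition 4.1. Also, the density of $\mu_0$ is not bounded away from zero, and we do not know whether the case $d=1$ is hard for the uniform design.

## 5 Proofs

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences. Other notation is local to each subsection. For a matrix, $\|\cdot\|$ is the operator norm.

### 5.1 Proof of Theorem 3.1

We use the following form of the matrix multiplicative weights bound.

**Lemma 5.1.** *Let $0<\tau\le R$, $\eta:=\tau/(4R)$, and $v\in\mathbb R^{n+1}$ with $\|v\|^2\le2R$. Let $Q_1,\dots,Q_t$ be symmetric matrices of norm at most one, and set*
$$S_i:=Q_1+\dots+Q_i,\qquad \Sigma_i:=\frac{2R\,e^{-\eta S_i}}{1+\operatorname{tr}e^{-\eta S_i}},\qquad S_0:=0.$$
*If $\operatorname{tr}(Q_i\Sigma_{i-1})\ge v^\top Q_iv+\tau$ for all $i\le t$, then $t\le t^*:=\eta^{-2}\ln(n+2)$.*

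**Proof** – Let $Z_i:=1+\operatorname{tr}e^{-\eta S_i}$. The Golden–Thompson inequality and $e^{-\eta Q_i}\preceq(1+\eta^2)I-\eta Q_i$ give
$$\ln Z_i-\ln Z_{i-1}\le-\frac{\eta}{2R}\operatorname{tr}(Q_i\Sigma_{i-1})+\eta^2\le-\frac{\eta}{2R}v^\top Q_iv-\eta^2.$$
On the other hand, $\ln Z_t\ge-\eta\min\{0,\lambda_{\min}(S_t)\}\ge-\eta\,v^\top S_tv/(2R)$. Summing over $i$ yields $t\eta^2\le\ln Z_0=\ln(n+2)$. □

**Proof of Theorem 3.1**

We may assume that $n$ is large. In Steps 1 to 4 we fix $\ell$ such that $r=g\circ h\in\mathscr F_\ell$. We condition on the design points $x_1,\dots,x_n$ and estimate the vector $\mathbf r:=(r(x_i))_{i\le n}$. Set
$$w:=\Big(\frac{\ln n}n\Big)^{\frac1{2\beta+\ell}},\qquad D:=nw^{2\beta}=w^{-\ell}\ln n,$$
$$\nu:=n^{\frac1{9(2\beta+p)}},\qquad\tau:=D/\nu,\qquad R:=D\nu^{1+\ell/2}.$$
Since $D\ge\nu^{9\ell}$, we have
$$R^3/\tau^4=\nu^{7+3\ell/2}/D\le\nu^{-1/2}. \tag{5.1}$$

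Divide $[0,1]^p$ into $N\le Cn^{p/(2\gamma)}$ cubes of side at most $n^{-1/(2\gamma)}$, called *patches*. The condition $\gamma\ge\gamma_0$ gives $N^{q+1}=o(\nu)$.

Let $\mathscr T$ consist of the polynomial maps of degree at most $\lfloor\gamma\rfloor$ with coefficients in $n^{-1}\mathbb Z\cap[-C,C]$, clipped to $[-L,L]^\ell$. Then $|\mathscr T|\le n^C$. By Taylor's formula, each patch $a$ has a map $T_a\in\mathscr T$ such that
$$|r-g\circ T_a|\le Cn^{-1/2}\quad\text{on }a. \tag{5.2}$$

We also split the noise. Draw independent standard normal vectors $Z_1,\dots,Z_6$ with average $\bar Z$, and add $\sqrt6(Z_j-\bar Z)$ to the response vector. This gives independent vectors $Y^{(1)},\dots,Y^{(6)}$ with distribution $\mathscr N(\mathbf r,6I)$.

Recall that, for independent standard normal vectors $Z,Z'$ and a matrix $M$ of norm at most one and rank at most $R$,
$$\mathbb P\big(|Z^\top MZ'|>C(\sqrt{Rx}+x)\big)\le2e^{-x}. \tag{5.3}$$

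*Step 1: a preliminary space.* Let $w':=w\nu^{-1/(2\beta)}$. For a patch $a$ and $T\in\mathscr T$, let $P_{a,T}$ be the orthogonal projection onto the vectors
$$\big(\mathbf 1\{x_i\in a\}\,\pi(T(x_i))\big)_{i\le n},$$
where $\pi$ is piecewise polynomial of degree at most $\lfloor\beta\rfloor$ on a grid of side $w'$. Its rank is at most $CD\nu^{\ell/2}$.

Let $\mathbf r_a$ agree with $\mathbf r$ on the patch $a$ and vanish elsewhere, and put $e_{a,T}:=\|\mathbf r_a-P_{a,T}\mathbf r\|$. By (5.2), $\sum_ae_{a,T_a}^2\le C\tau$.

Choose $\hat T_a$ to maximize $\langle P_{a,T}Y^{(1)},Y^{(2)}\rangle$. By (5.3) and a union bound, with probability at least $1-C/n$ every such score equals
$$-e_{a,T}^2+O\big(e_{a,T}\sqrt{\ln n}+\sqrt{R\ln n}\big),$$
up to a term that does not depend on $T$.

The projection $P_*:=\sum_aP_{a,\hat T_a}$ has rank $o(R)$. Put $\tilde r:=P_*Y^{(3)}$. By (5.1), $N\sqrt{R\ln n}=o(\tau)$. Hence, with probability at least $1-C/n$,
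$$\|\mathbf r-P_*\mathbf r\|^2\le C\tau,\qquad\|P_*\mathbf r-\tilde r\|^2\le R. \tag{5.4}$$

We condition on $Y^{(1)},Y^{(2)},Y^{(3)}$ and assume (5.4). Define vectors in $\mathbb R^{n+1}$ and a linear map $F:\mathbb R^{n+1}\to\mathbb R^n$ by
$$v:=(P_*\mathbf r-\tilde r,\sqrt R),\qquad V_j:=(P_*Y^{(j)}-\tilde r,\sqrt R),\qquad F(z,s):=z+s\tilde r/\sqrt R .$$
Then $\|v\|^2\le2R$ and $Fv=P_*\mathbf r$. The vectors $V_4,V_5,V_6$ are independent and Gaussian with mean $v$.

*Step 2: a list of quadratic forms.* An *alignment* is a choice of at most $q+1$ patches and of one map in $\mathscr T$ for each. It gives every design point in these patches a position $u_i\in[-L,L]^\ell$. It is *true* if it uses the maps $T_a$. There are at most $n^C$ alignments, and at most $N^{q+1}$ true ones.

A *stencil* of an alignment is a vector $\lambda\in\mathbb R^n$ with $\|\lambda\|_\infty=1$ whose support is minimal subject to two conditions:

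- the positions of the points in its support lie in one cell of the grid of side $w$;
- $\sum_i\lambda_i\pi(u_i)=0$ for every polynomial $\pi$ of degree at most $\lfloor\beta\rfloor$.

The support has at most $q+1$ elements and determines $\lambda$ up to sign. By (5.2), there is a known constant $C_0$ such that every stencil of a true alignment satisfies
$$2\langle\lambda,\mathbf r\rangle^2\le C_0w^{2\beta}. \tag{5.5}$$

Given a positive semidefinite matrix $\Sigma$ of order $n+1$, define the *excess* of a stencil by
$$\operatorname{ex}(\lambda):=\lambda^\top F\Sigma F^\top\lambda-C_0w^{2\beta}.$$
For each alignment, scan the stencils of positive excess in decreasing order of excess. Keep each one whose support is disjoint from those already kept. Let $\mathscr M$ be the resulting family, and set
$$M:=\sum_{\lambda\in\mathscr M}\lambda\lambda^\top,\qquad Q:=\frac{F^\top MF}{\max\{1,\|F^\top MF\|\}}.$$
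The supports are disjoint, so $\|M\|\le q+1$.

Let $\Pi$ be the projection onto the $\lceil C_1D\rceil$ leading eigenvectors of $\Sigma$, where $C_1$ is fixed in Step 4. The list $\mathscr Q(\Sigma)$ consists of $\Pi-I$ and of the matrices $Q$ of all alignments. Ties are broken by fixed rules.

*Step 3: the iteration.* Start from the matrix $\Sigma_0$ of Lemma 5.1. If some $Q\in\mathscr Q(\Sigma_{i-1})$ satisfies
$$\operatorname{tr}(Q\Sigma_{i-1})\ge V_4^\top QV_5+2\tau,$$
take it as $Q_i$ and form $\Sigma_i$. Stop when there is no such $Q$, or when the number of updates exceeds $t^*$.

Each matrix that can be examined is determined by a sequence of at most $t^*+2$ positions in lists of length $n^C$. The logarithm of the number of such matrices is at most $x:=C(R/\tau)^2\ln^2n$. By (5.1), $\sqrt{Rx}+x=o(\tau)$. Thus (5.3) and the Gaussian tail bound show that, with probability at least $1-C/n$, all of them satisfy
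$$|V_4^\top QV_5-v^\top Qv|\le\tau .$$
On this event Lemma 5.1 applies. The iteration then stops at a matrix $\Sigma$ such that
$$\operatorname{tr}(Q\Sigma)\le v^\top Qv+3\tau\qquad\text{for all }Q\in\mathscr Q(\Sigma). \tag{5.6}$$

*Step 4: $\Sigma$ is nearly of rank $D$.* Consider a true alignment. By (5.4) and (5.5), $\tilde r^\top M\tilde r\le CR$, so that $\|F^\top MF\|\le C$. Then (5.6), (5.4) and (5.5) give
$$\operatorname{tr}(F^\top MF\Sigma)\le(P_*\mathbf r)^\top MP_*\mathbf r+C\tau\le C_0w^{2\beta}|\mathscr M|+C\tau .$$
In other words, $\sum_{\lambda\in\mathscr M}\operatorname{ex}(\lambda)\le C\tau$.

Let $y_i$ be $w^{2\beta}$ plus the sum of the excesses of all kept stencils, over all true alignments, whose support contains $i$. Then
$$\sum_iy_i\le D+CN^{q+1}\tau\le CD .$$
A stencil of positive excess meets a kept stencil of at least the same excess. Hence every stencil of a true alignment satisfies
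$$\lambda^\top F\Sigma F^\top\lambda\le C\max\{y_i:\lambda_i\ne0\}. \tag{5.7}$$

Group the design points by the cell containing their true position and by the value of $\lceil\log_2y_i\rceil$. There are at most $Cw^{-\ell}\ln n=CD$ groups.

Let $\phi_i$ be the vector of monomials of degree at most $\lfloor\beta\rfloor$ at the true position of $x_i$. In each group, choose among the $\phi_i$ a basis of their span with maximal volume. By Cramer's rule, every other $\phi_i$ in the group is a combination of this basis with coefficients in $[-1,1]$. This relation is a stencil $\lambda^{(i)}$ with $\lambda^{(i)}_i=1$. It involves at most $q+1$ patches, so it belongs to a true alignment.

Let $B$ be the matrix whose $i$th row is $\lambda^{(i)}$, or zero if $i$ is a basis point. Then $I-B$ has rank at most $CD$. The $y_i$ in a group are within a factor of two of each other, so (5.7) gives
$$\operatorname{tr}(BF\Sigma F^\top B^\top)\le C\sum_iy_i\le CD .$$

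The space $\mathscr V:=F^{-1}(\operatorname{range}(I-B))$ has dimension at most $C_1D$ for a known constant $C_1$. For every $z\in\mathbb R^{n+1}$, it contains $z-(BFz,0)$. Hence $\operatorname{dist}(z,\mathscr V)\le\|BFz\|$, and the trace of $\Sigma$ on $\mathscr V^\perp$ is at most $CD$. It follows that $\operatorname{tr}((I-\Pi)\Sigma)\le CD$. Applying (5.6) to $\Pi-I$, we obtain
$$\|v-\Pi v\|^2\le CD .$$

Let $\hat{\mathbf r}$ be $\tilde r$ plus the first $n$ coordinates of $\Pi V_6$, clipped to $[-L,L]$. The vector $V_6$ is independent of $\Pi$, and the exceptional events have probability at most $C/n$. Therefore
$$n^{-1}\mathbb E\|\hat{\mathbf r}-\mathbf r\|^2\le CD/n=Cw^{2\beta}. \tag{5.8}$$

*Step 5: prediction and adaptation.* To predict at $x$, insert the pair $(x,U)$ at a uniformly random position among $n-1$ observations, with $U$ uniform on $[-1,1]$. Let $\hat r_\ell(x)$ be the fitted value at that position. The auxiliary randomness is the same for all $x$.

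The density of $U$ is at most a constant times that of $\mathscr N(r(x),1)$. Up to a constant factor, the risk is thus at most what it would be if the inserted pair were a real observation. By (5.8), $\mathbb E\|\hat r_\ell-r\|_\mu^2\le Cw^{2\beta}$.

Compute $\hat r_1,\dots,\hat r_p$ on one half of the sample, and let $\hat r$ minimize the squared error on the other half. Given the first half, the empirical excess loss of $\hat r_\ell$ over $r$ has mean $e_\ell^2:=\|\hat r_\ell-r\|_\mu^2$ and variance at most $Ce_\ell^2/n$. All $p$ deviations are therefore bounded by $\zeta e_\ell$, for a random variable $\zeta$ with $\mathbb E\zeta^2\le C/n$. Hence $\|\hat r-r\|_\mu\le e_d+\zeta$, which gives the stated bound.

Finally, all lists and loops have polynomial length. Rounding the design to multiples of $1/n$ preserves (5.2), and makes the computation of the $P_{a,T}$ and of the stencils exact rational linear algebra. The remaining operations need only accuracy $n^{-C}$. In particular, $\Pi$ may be any projection of the stated rank that minimizes $\operatorname{tr}((I-\Pi)\Sigma)$ to within one. □

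### 5.2 Two lemmas on composite functions

From now on, constants in statements about $\mathscr F_\ell(L')$ may depend on $L'$. Let $e_1$ be the first coordinate vector and $\gamma_*:=\min(\gamma-1,1)$. For $h\in\mathscr H_\ell(L')$, the regularity of $\partial_1h$ gives
$$|h(x+te_1)-h(x'+te_1)|\le|h(x)-h(x')|+C|t|\,|x-x'|^{\gamma_*}. \tag{5.9}$$

**Lemma 5.2.** *Let $f$ be $C$-Lipschitz on a box in $\mathbb R^p$ whose sides are at least $\eta$. If $\int f^2\le\eta^{p+3}$ and $\eta$ is small enough, then $|f|\le\eta$ on the box.*

**Proof** – Otherwise $|f|\ge\eta/2$ on a set of volume at least $c\eta^p$. □

**Lemma 5.3.** *Let $f=g\circ h\in\mathscr F_\ell(L')$, and let $J$ be an interval of length at most $w\le1$. Suppose that $|h(x+te_1)-h(x'+te_1)|\le\delta$ for all $t\in J$. Then, uniformly on $J$, the function*
$$t\mapsto f(x+te_1)-f(x'+te_1)$$
*is within $C(w^{\beta-1}\delta+w^\gamma)$ of a polynomial of degree at most $\beta+\gamma$.*

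**Proof** – For $\beta=1$, take the zero polynomial. For $\beta>1$, write $H(t):=h(x'+te_1)$ and $E(t):=h(x+te_1)-H(t)$. The function equals $G\cdot E$, where $G:=\int_0^1\nabla g(H+sE)\,ds$. Both $\|G\|_{\beta-1}$ and $\|E\|_\gamma$ are bounded.

Let $P_G$ and $P_E$ be their Taylor polynomials at a point of $J$. Then
$$G\cdot E-P_G\cdot P_E=(G-P_G)\cdot E+P_G\cdot(E-P_E),$$
and the two terms are $O(w^{\beta-1}\delta)$ and $O(w^\gamma)$. □

### 5.3 The uniform design

Consider systems of constraints of the form
$$y=y'\quad\text{or}\quad x=x', \tag{5.10}$$
where $x,x',y,y'$ are literals with values in $\{-1,1\}$. Three literals $l_1,l_2,l_3$ are not all equal if and only if $l_1=\bar l_2$ or $l_2=\bar l_3$. Satisfiability of such systems is therefore NP-hard, by the NP-completeness of not-all-equal 3-SAT (Schaefer, 1978).

We translate a system into a folding problem. There are five letters $\mathtt o,\mathtt a,\mathtt b,\mathtt c,\mathtt e$, one *row* for each literal, and one auxiliary row. A *state* assigns a word to every row. In the default state, the literal rows carry $\mathtt{oa}$ and the auxiliary row carries $\mathtt o$.

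The *schedule* is the following sequence of states, starting from the default state. For each variable $x$, it visits the state in which $x$ carries $\mathtt{oab}$ and $\bar x$ carries $\mathtt{oac}$, and returns to the default. For each constraint (5.10), it visits the five states below and returns to the default. Rows that are not mentioned carry their default words.

| State | Literal rows | Auxiliary row |
|---|---|---|
| 1 | $y,y'$: $\mathtt{oaoe}$ | $\mathtt o$ |
| 2 | $y,y'$: $\mathtt{oao}$ | $\mathtt o$ |
| 3 | $y,y'$: $\mathtt{oao}$ | $\mathtt{oaoac}$ |
| 4 | default | $\mathtt{oao}$ |
| 5 | $x,x'$: $\mathtt{oab}$ | $\mathtt{oao}$ |

Each transition either only extends words or only truncates them.

A *layout* of a state consists of a labeling $G$ of $\mathbb Z$ by letters and of a walk for each row. A row with word $\omega_0\omega_1\cdots$ receives a walk $\pi_0=0,\pi_1,\dots$ with steps $\pm1$, such that $G(\pi_i)=\omega_i$. A *folding* is a layout of every state such that, in consecutive states, the walks of each row agree wherever both are defined.

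**Lemma 5.4.** *A folding exists if and only if the system is satisfiable. In any folding, the first steps of the literal rows form a solution.*

**Proof** – Given a solution, let each literal row walk straight in the direction of its value. For a constraint with $y=y'$, let the auxiliary row follow $0,-y,0,-y,-2y$. Otherwise $x=x'$, and we let it follow $0,-x,-2x,-3x,-4x$. In each state no integer receives two different letters, so this is a folding.

Conversely, take a folding. The first step of a literal row never changes, and we call it the value of the literal. In the state attached to a variable $x$, the letter $\mathtt b$ is at $2x$ and $\mathtt c$ is at $2\bar x$. Hence $\bar x=-x$, and both $1$ and $-1$ always carry $\mathtt a$.

Consider a constraint with $y\ne y'$. In State 1, the rows $y,y'$ cannot return to $0$ at their second step, since $\mathtt e$ would then lie at $\pm1$. Their second steps persist, so both $2$ and $-2$ carry $\mathtt o$ in State 3.

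In State 3, the auxiliary row cannot return to $0$ at its second step, since $\mathtt c$ would then lie in $\{-2,0,2\}$. It therefore places $\mathtt o$ at $2\sigma$ for some sign $\sigma$, and still does so in State 5. There $\mathtt b$ lies at $2x$ and $2x'$, which forces $x=x'=-\sigma$. □

We now make the schedule smooth. Let $m$ be a large integer that bounds the numbers of rows and states. Identify the letters with the basis vectors of $\mathbb R^5$.

Fix a smooth, nondecreasing $\vartheta:[0,1]\to[0,1]$ that vanishes near $0$ and satisfies $\vartheta(1-u)=1-\vartheta(u)$. All such fixed functions are taken to be polynomial-time computable. Interpolate any sequence $\omega$ by
$$[\omega](i+u):=(1-\vartheta(u))\,\omega_i+\vartheta(u)\,\omega_{i+1},\qquad u\in[0,1],$$
and set $\Theta(i+u):=i+\vartheta(u)$. By the symmetry of $\vartheta$, every row of a layout satisfies
$$[G]\circ[\pi]=[\omega]\circ\Theta. \tag{5.11}$$

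Place the states at the integer times $t=0,1,\dots$, with the default state before and after. For row $j\ge1$, let $\lambda_j(t)$ interpolate its number of steps smoothly and monotonically between consecutive states, and be constant within $1/4$ of each integer.

Let $\zeta_j$ be a fixed smooth radial bump, translated to the unit disc centered at $(3j,0)\in\mathbb R^2$. It decreases strictly from $1$ at the center to $0$ at the boundary. Define the *symbol*
$$S(t,z):=[\omega]\big(\Theta(\lambda_j(t)\zeta_j(z))\big)$$
on the $j$th disc, where $\omega$ is the longer of the two words of row $j$ at the neighboring integer times. Outside the discs, set $S:=\mathtt o$. The derivatives of $S$ are bounded independently of the system.

Put $\epsilon:=1/m$ and $w:=\epsilon^{4\gamma+1}$. On the cube we use the coordinates
$$t=\epsilon^{-2}(x_1-\tfrac12),\qquad z=\epsilon^{-4}(x_2-\tfrac12,\ x_3-\tfrac12),$$
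and define
$$r_*(x):=c_0w^\beta\sum_{i=1}^5S_i(t,z)\cos(2\pi ix_1/w),\qquad\Delta_*:=(\epsilon w^\beta)^{p+3}.$$
For a small constant $c_0$ we have $\|r_*\|_\beta\le1$, and hence $r_*\in\mathscr F_3$.

**Lemma 5.5.** *Let $\mu$ be uniform and $m$ large enough.*

*(i) If the system is satisfiable, then $r_*\in\mathscr F_2$.*

*(ii) Suppose that $g\circ h\in\mathscr F_2(L')$ and $\|g\circ h-r_*\|_\mu^2\le\Delta_*$. Then the system is satisfiable. A solution can be found in time $m^{O(1)}$ from values of $h$ known to within $\Delta_*$.*

**Proof** – (i) Take a folding. Between consecutive states, use the layout of the state with the longer words. Set $v(t,z):=[\pi](\lambda_j(t)\zeta_j(z))$ on the $j$th disc and $v:=0$ elsewhere, and set $\sigma(t,\cdot):=[G]$.

Within $1/4$ of each integer time, pass from one labeling to the next by a smooth convex combination. The two labelings agree on all occupied positions, so (5.11) gives $S(t,z)=\sigma(t,v(t,z))$ everywhere. Both $v$ and $\sigma$ have bounded derivatives.

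Thus $r_*=g\circ h$, where
$$h(x):=(x_1,\ w\,v(t,z)),$$
$$g(u):=c_0w^\beta\sum_{i=1}^5\sigma_i\big(\epsilon^{-2}(u_1-\tfrac12),\,u_2/w\big)\cos(2\pi iu_1/w).$$
The second component of $h$ has norm at most $Cw\epsilon^{-4\gamma}=C\epsilon$. Also $\|g\|_\beta\le Cc_0\le1$ if $c_0$ is small.

(ii) By Lemma 5.2, $\|g\circ h-r_*\|_\infty=o(w^\beta)$ as $m\to+\infty$. The symbol varies by $o(1)$ along a segment of length $w$ parallel to $e_1$. Moreover, sines and cosines of frequencies $1,\dots,5$ are linearly independent modulo polynomials of bounded degree.

Write $\mathrm e(u):=\exp(2\pi\sqrt{-1}\,u)$. These facts, Lemma 5.3 and (5.9) show that, for $x,x'$ within $C\epsilon$ of the center $x^0$ of the cube,
$$\max_{i\le5}\big|S_i(x)\,\mathrm e(ix_1/w)-S_i(x')\,\mathrm e(ix_1'/w)\big|\le C\,\frac{|h(x)-h(x')|}{w}+o(1). \tag{5.12}$$

Take $x=x^0$ and $x'=x^0+(w/6)e_1$. Some coordinate of $S(x^0)$ is at least $1/2$, and $|1-\mathrm e(i/6)|\ge1$ for $1\le i\le5$. Hence (5.12) gives $|\partial_1h(x^0)|\ge c$. After exchanging the components if necessary, $|\partial_1h_1|\ge c$ on a fixed neighborhood of $x^0$.

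Let $x(t,z)$ be the point with coordinates $(t,z)$ whose remaining coordinates equal $1/2$. Suppose that $0\le t\le m$ and $|z|\le4m$. By changing the first coordinate of $x(t,z)$ by $O(\epsilon^3)$, we obtain a unique nearby point $\tilde x(t,z)$ such that
$$h_1(\tilde x(t,z))=h_1(x(t,0)).$$
It depends continuously on $(t,z)$, and its symbol is $S(t,z)+O(\epsilon)$.

Define the *height* $V(t,z):=h_2(\tilde x(t,z))$. Taking moduli in (5.12), we find
$$|V(t,z)-V(t,z')|\le\epsilon w\quad\Longrightarrow\quad\|S(t,z)-S(t,z')\|_\infty<1/4. \tag{5.13}$$

We extract a folding from $V$. For each row $j$, fix a path that goes from $z=0$ to the boundary of its disc, avoiding the other discs, and then along a radius to the center. Node $0$ of the row is $z=0$. Node $i\ge1$ is the point of the path where $\lambda_j(t)\zeta_j=i$. Between consecutive nodes, the symbol moves monotonically from one letter to a different one.

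Fix an integer time. By (5.13), nodes with different letters have different heights. Sort all nodes by height and divide them into maximal blocks with a common letter. Number the blocks consecutively, with $z=0$ in block $0$.

We claim that consecutive nodes of a row, with letters $\omega$ and $\omega'$, lie in adjacent blocks. The path between them attains every intermediate height. By (5.13), any node of intermediate height carries $\omega$ or $\omega'$. The path first reaches these heights in order, and its symbol is monotone. Hence all those carrying $\omega$ come before all those carrying $\omega'$, which proves the claim.

The block numbers thus form a layout. The direction of a step is the sign of the height difference between its two nodes. While both nodes exist, this difference is continuous in $t$ and nonzero by (5.13). The layouts therefore form a folding, and Lemma 5.4 gives a solution.

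This solution consists of signs of height differences at time $0$. They exceed $\epsilon w$ in absolute value, so it suffices to locate the points $\tilde x$ by bisection and evaluate $h$. We try both orders of the components and check the result. □

### 5.4 An irregular design

Consider a grid of cubes of side $b$. The *core* and the *inner core* of a cube are the concentric cubes of sides $b/2$ and $b/4$. The next lemma says that a smooth map which loses a dimension nearly identifies points from many inner cores. It is proved in Appendix B.

**Lemma 5.6.** *Let $\kappa:=(2p\gamma)^{-p}/3$, and let $\Lambda$ be large enough in terms of $p,\gamma,L'$. Let $b\le1/\Lambda$ and $\psi\in\mathscr H_{p-1}(L')$. There is a set of at least $\Lambda^\kappa$ points, lying in the inner cores of distinct cubes, which has diameter at most $\Lambda b/2$ and whose image under $\psi$ has diameter at most $b^\gamma$.*

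For a large integer $j$, set
$$\Lambda:=2^{j^2},\qquad K:=2^{\lceil\kappa j^2/(5p)\rceil},\qquad b:=\Lambda^{-a},\qquad E:=K\Lambda^{2p},\qquad M:=8E.$$
Let $w$ be the largest power of two not exceeding $b^\gamma/K^2$, and put
$$\rho:=w^\beta/K,\qquad\delta:=w/K^2,\qquad\Delta_*:=(\rho/K)^{p+3}.$$
We fix the integer $a\ge2$, depending only on $p,\beta,\gamma$, so that for all large $j$
$$Mw\le b/16,\qquad Mw(2\Lambda b)^{\gamma_*}\le\delta/K,\qquad w^\gamma\le\rho/K. \tag{5.14}$$

Divide the slab $W_j:=(2^{-j},2^{1-j}]\times[0,1]^{p-1}$ into cubes $b(z+[0,1]^p)$, $z\in\mathbb Z^p$. Label each cube by the class of $z$ in $\mathscr V:=(\mathbb Z/\Lambda\mathbb Z)^p$. Divide the first axis into *cells* $[iw,(i+1)w)$, numbered modulo $M$. The *phase* of $x$ is $x_1/w$ modulo $M$.

Let $\Gamma$ be a graph on $\mathscr V$. Each vertex $v$ receives a partial word $y_v$, indexed by $\mathbb Z/M\mathbb Z$, as follows.

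- *Sites.* Assign to each ordered pair $(v,v')$ of distinct vertices its own multiple of $K$ in $[0,E)$, in lexicographic order. At this position, $y_v=1$ if $v,v'$ are adjacent and $y_v=0$ otherwise, while $y_{v'}=0$.
- *Markers.* At the positions $2E$ and $6E$, every word equals $1$.
- *Zero zone.* At positions whose circular distance from $[0,E]\cup\{2E,6E\}$ exceeds $K$, every word equals $0$.

All other entries are undefined. Let $O_j$ be the set of points of $W_j$ that lie in a core, and in a cell where the word of that core is defined. This set does not depend on $\Gamma$.

Fix a large $j_0\ge2$. **The design $\mu_0$** has density proportional to $2^{-\Lambda}$ on $W_j\setminus O_j$ for each $j\ge j_0$, with $\Lambda=2^{j^2}$, and to $1$ elsewhere. The normalized density is at most $2$, and it is at least $1$ on $O_j$. One can sample from $\mu_0$ by rejection in constant expected time, since membership in $O_j$ is decided in time $j^{O(1)}$.

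Fix a nonzero smooth function $\varphi$ supported in $[1/3,2/3]$. For each cube $Q\subset W_j$, with label $v(Q)$, let $\zeta_Q$ be a rescaled copy of a fixed smooth bump, equal to $1$ on the core and supported inside $Q$. Reading undefined entries as $0$, set
$$r_*(x):=\rho\sum_Q\zeta_Q(x)\sum_{i\in\mathbb Z}y_{v(Q)}(i)\,\varphi(x_1/w-i).$$
Then $\|r_*\|_\beta\le C/K\le1$, so $r_*\in\mathscr F_p$.

**Lemma 5.7.** *Let $j$ be large enough.*

*(i) If $\Gamma$ is $K$-colorable, some $r\in\mathscr F_1$ agrees with $r_*$ outside $W_j\setminus O_j$.*

*(ii) Suppose that $g\circ h\in\mathscr F_{p-1}(L')$ and $\int_{O_j}(g\circ h-r_*)^2\,d\mu_0\le\Delta_*$. Then $\Gamma$ has an independent set of size greater than $K$. Such a set can be found in time $\Lambda^{O(1)}$ from values of $h$ known to within $\Delta_*$.*

**Proof** – (i) Let $\operatorname{col}:\mathscr V\to\{0,\dots,K-1\}$ be a proper coloring. Whenever $y_v(i)$ is defined, set $G(i+\operatorname{col}(v)):=y_v(i)$. Set $G:=0$ elsewhere.

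This definition is consistent. Two defined positions at distance less than $K$ are either equal or both in the zero zone. At equal positions, vertices of the same color are nonadjacent and so carry the same entry.

Now take
$$h(x):=x_1+w\sum_Q\operatorname{col}(v(Q))\,\zeta_Q(x),\qquad g(u):=\rho\sum_iG(i)\,\varphi(u/w-i),$$
where the last sum runs over the cells in $[2^{-j},2^{1-j}]$. We have $\|h\|_\gamma\le1+CKwb^{-\gamma}\le2$ and $\|g\|_\beta\le1$. The function $g\circ h$ equals $r_*$ on $O_j$, and both vanish outside $W_j$.

(ii) By Lemma 5.2, $|g\circ h-r_*|\le\rho/K$ on $O_j$. Call two points $x,x'$ of inner cores *linked* if
$$|x-x'|\le2\Lambda b\quad\text{and}\quad|h(x)-h(x')|\le6\delta .$$
By (5.9) and (5.14), for $|t|\le2Mw$ the points $x+te_1$ and $x'+te_1$ stay in their cores, and their images under $h$ are within $7\delta$.

The following situation is then impossible:

> $(*)$ As $t$ runs through an interval in this range, $x+te_1$ crosses the middle half of a cell with entry $1$, while $x'+te_1$ stays in cells with entry $0$.

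Indeed, Lemma 5.3 would place $\varphi$ within $C/K$ of a polynomial of bounded degree on $[1/4,3/4]$. This fails for large $K$.

We draw two consequences.

(a) *Linked points whose phases differ by at most $1/4$ have nonadjacent labels.* Otherwise $(*)$ occurs at the site of the two labels.

(b) *The phase difference $s$ of linked points is within $K+1$ of $0$ or $4E$.* Applying the impossibility of $(*)$ to the markers shows that $2E+s$ and $6E+s$ are both within $K+1$ of $[0,E]\cup\{2E,6E\}$. They are antipodal on a circle of length $8E$, so they cannot both be that close to $[0,E]$. One of them is therefore within $K+1$ of a marker.

Apply Lemma 5.6 to the restriction of $h$ to a dyadic cube of side $2^{-j}$ in the slab, after rescaling. We obtain at least $\Lambda^\kappa$ points of inner cores. Their labels are distinct, because their mutual distances are at most $\Lambda b/2$. Their images have diameter at most $(2^jb)^\gamma\le K^5\delta$.

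Divide these points into at most $CK^{5(p-1)}$ classes whose images have diameter at most $\delta$. By (b), each class splits into at most $CK$ subclasses in which phases differ by at most $1/16$. Since $K^{5p}\le C\Lambda^\kappa$, some subclass has at least $cK^4>K$ points. By (a), its labels form an independent set.

To find such a set, take a grid of mesh $\delta/K$ in the inner cores. For each grid point $x$, collect the labels of the grid points that are within $\Lambda b$ of $x$ in position, within $1/8$ in phase, and within $2\delta$ in the computed value of $h$. By (a), every such collection is independent. If $x$ is nearest to a point of the subclass above, the collection contains all its labels. □

### 5.5 Proof of Theorems 4.2 and 4.3

We use the following result of Feige and Kilian (1998), derandomized by Zuckerman (2007). For every $\epsilon>0$, 3-SAT reduces in polynomial time to distinguishing graphs on $N$ vertices with chromatic number at most $N^\epsilon$ from graphs with independence number at most $N^\epsilon$. The randomized reduction is enough here.

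Take a 3-SAT formula with $s$ variables.

In case (U), convert it into a system (5.10) and use the construction of Section 5.3.

In case (I), apply the result above with $\epsilon:=\kappa/(10p^2)$, and choose the least $j$ such that $\Lambda^p\ge N$. Then $\Lambda^p/N=\Lambda^{o(1)}$. Replace each vertex by at most $\lceil\Lambda^p/N\rceil$ nonadjacent copies to obtain a graph $\Gamma$ on $\mathscr V$. This graph is $K$-colorable if the formula is satisfiable, and has independence number at most $K$ otherwise. Put $m:=\Lambda$.

Instances of bounded size can be solved directly, so we assume that $m$ is large. In both cases
$$m\le s^{C_2},\qquad\Delta_*\ge m^{-C_2},$$
where $C_2$ depends only on $p,\beta,\gamma$. The function $r_*$ belongs to $\mathscr F_{k'+1}$ and can be evaluated in polynomial time without knowing a solution.

Choose $n$, within a constant factor of the least possible value, such that
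$$\max(\delta_n,1/n)\le m^{-2C_2}.$$
Under condition (1), $n$ is polynomial in $s$. Under condition (2), we fix $A$ so large that $\ln n=O(\min(\sqrt s,\sqrt m))$.

Simulate $n$ observations with design $\mu$ and regression function $r_*$. The digits read by a polynomial-time estimate can be generated in time $n^{O(1)}$, with total variation error tending to zero. By Lemmas 5.5 and 5.7, there are two possibilities.

- *The formula is satisfiable.* Then the sample is within $o(1)$ in total variation of a sample from some $P\in\mathscr D^-$. In case (I), the error from replacing $r_*$ by $r$ is at most $n\mu_0(W_j\setminus O_j)\le2n2^{-m}$.
- *The formula is unsatisfiable.* Then $\Delta_{k'}(L')\ge\Delta_*\ge\delta_n$ for the regression function $r_*$. Hence $d=k'+1$, and the distribution belongs to $\mathscr D_n^+$.

Suppose that Theorem 4.2 fails. For some $c>0$ and all large $n$, the event $\{\hat d\le k'\}$ then decides satisfiability with error at most $1/2-c$. A majority vote over a fixed number of simulated samples makes the error as small as desired. The running time $n^{O(1)}$ is polynomial in $s$ under (1), and $2^{O(\sqrt s)}$ under (2). This contradicts (H1) or (H2), respectively.

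Suppose that Theorem 4.3 fails, so that $\mathbb E\mathcal L(\hat h)\le C\delta_n$ on $\mathscr D^-$ for all large $n$. Since $\delta_n\le\Delta_*^2$, Markov's inequality shows that, for a satisfiable formula, $\mathcal L(\hat h)<\Delta_*$ with probability tending to one.

Run the decoding procedure of Lemma 5.5 or 5.7 on $\hat h$. Accept only if it returns a solution or an independent set of size greater than $K$, respectively. This can be checked, and it never happens for an unsatisfiable formula. We reach the same contradiction. □

## A Exhaustive search

We prove Proposition 4.1. The first task is to list a net lying inside each Hölder ball.

Let $f$ be defined on a cube, with $\|f\|_\alpha\le L$ and $\alpha\ge1$. Compose $f$ with the contraction of ratio $1-\eta$ about the center, mollify at scale $c\eta$, and multiply by $1-\eta$. The result is uniformly within $C\eta$ of $f$ and has norm at most $(1-\eta)L$. Its derivatives up to order $\lfloor\alpha\rfloor+3$ are bounded by $\eta^{-C}$.

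It is therefore within $\eta L/4$, in the norm $\|\cdot\|_\alpha$, of its Bernstein polynomial of degree $\eta^{-C}$ with coefficients rounded to $\eta^{-C}$ bits. List all polynomials of this size and compute their norms to within $\eta L/4$ by a grid search. Keep those whose computed norm is at most $(1-\eta/2)L$.

Apply this to $g$ and to the components of $h$, with $\eta$ replaced by a small multiple. In time $\exp(\eta^{-C})$ we obtain a sup-norm $\eta$-net $\mathscr N_\ell\subset\mathscr F_\ell$ whose members are given in factored form.

Let $\hat g_\ell\circ\hat h_\ell$ minimize the empirical squared error over $\mathscr N_\ell$, with minimum $\hat R_\ell$, and put
$$\hat d:=\min\{\ell:\hat R_\ell\le\hat R_p+\eta/2\}.$$
If the constant $c$ of the proposition is small, then $\ln|\mathscr N_\ell|\le\sqrt n$. By Bernstein's inequality, with probability at least $1-1/n$, every $f$ in these nets satisfies
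$$\Big|\frac1n\sum_{i=1}^n\big\{(Y_i-f(X_i))^2-\xi_i^2\big\}-\|f-r\|_\mu^2\Big|\le Cn^{-1/4}\le\eta^2 .$$
On this event, $\hat R_\ell-\hat R_p$ is within $3\eta^2$ of $\Delta_\ell(L)$. Also $\|\hat g_\ell\circ\hat h_\ell-r\|_\mu^2\le3\eta^2$ for $\ell\ge d$. Both assertions follow. □

## B Proof of Lemma 5.6

We restrict $\psi$ to the level sets of one component after another, until the remaining components vary slowly. Put
$$I:=[0,1]^p,\qquad\theta:=\frac1{2p\gamma},\qquad\lambda_i:=\Lambda^{\theta^{i+1}}.$$

At stage $i\le p-1$, write the points of $I$ as $(t,y)\in[0,1]^i\times[0,1]^{p-i}$. A *chart of order $i$ and size $R$* is a pair of maps $\Theta:I\to I$ and $\Phi:I\to\mathbb R^{p-1-i}$ such that $\|\Phi\|_\gamma\le C$ and
$$cR|s-s'|\le|\Theta(s)-\Theta(s')|\le CR|s-s'|, \tag{B.1}$$
$$|\psi(\Theta(t,y))-\psi(\Theta(t,y'))|\le R^\gamma|\Phi(t,y)-\Phi(t,y')|. \tag{B.2}$$
The identity and $\psi$ form a chart of order $0$ and size $1\ge\lambda_0b$.

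*Refining a chart.* Suppose we have a chart of order $i$ and size $R\ge\lambda_ib$. Let $G$ be the largest absolute value on $I$ of a first derivative of a component of $\Phi$ in a $y$ direction, with $G:=0$ if $i=p-1$. Put $\varrho:=(G/C)^{1/(\gamma-1)}\le1$, where $C\ge1$ bounds $\|\Phi\|_\gamma$. We stop if $\varrho R<\lambda_{i+1}b$.

Otherwise, take a cube $s_0+\varrho I\subset I$ containing a point where $G$ is attained, and set
$$\Psi(t,y):=\varrho^{-\gamma}\big\{\Phi(s_0+\varrho(t,y))-\Phi(s_0+\varrho(t,0))\big\}.$$
Then $\|\Psi\|_\infty\le CG\varrho^{1-\gamma}\le C$ and $[\Psi]_\gamma\le C$. By the interpolation inequality on a cube, $\|\Psi\|_\gamma\le C$.

After permuting indices, $|\partial\Psi_1/\partial y_1|\ge1$ at some point. This derivative is then at least $1/2$ in absolute value on a subcube of side $c$. By the inverse function theorem, the map
$$(t,y)\mapsto(t,\Psi_1(t,y),y_2,\dots,y_{p-i})$$
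has a bi-Lipschitz inverse, with bounded $\gamma$-Hölder norm, on a cube of side $c$. Rescale that cube to $I$ and call the inverse $\chi$.

The maps $\Theta(s_0+\varrho\chi)$ and $(\Psi_j\circ\chi)_{j\ge2}$ form a chart of order $i+1$ and size $\varrho R\ge\lambda_{i+1}b$. Indeed, fixing the first $i+1$ new coordinates fixes both $t$ and $\Psi_1$, so (B.2) is preserved.

*Counting in the last chart.* The procedure stops at some $i\le p-1$. Write $\lambda:=\lambda_i$. The Lipschitz constant of $R^\gamma\Phi$ in $y$ is at most
$$CR^\gamma G\le CR(\lambda^\theta b)^{\gamma-1}. \tag{B.3}$$

Take a cube $J\subset I$ of side $\lambda b/R$. By (B.1), $\Theta(J)$ has diameter at most $C\lambda b\le\Lambda b/2$ and contains a ball of radius $c\lambda b$. The preimage of the inner cores therefore fills a fraction at least $c$ of $J$. By Fubini's theorem, it fills such a fraction of some slice of $J$ on which $t$ is fixed.

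The preimage of one grid cube has diameter at most $Cb/R$. Hence the slice meets the preimages of at least $c\lambda^{p-i}$ distinct inner cores. Choose one point in each.

By (B.3), the values of $R^\gamma\Phi$ on the slice lie in a cube of $\mathbb R^{p-1-i}$ of side $C\lambda^{1+\theta\gamma}b^\gamma$. This cube is covered by at most
$$C\lambda^{(p-1-i)(1+\theta\gamma)}\le C\lambda^{p-i-1/2}$$
sets of diameter $b^\gamma$. One of them receives at least $c\lambda^{1/2}\ge\Lambda^\kappa$ of the chosen points. By (B.2), the images of these points under $\Theta$ have the required properties. □
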